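# The Exact Bias of Truncated Conjugate Gradients in Gaussian Process Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Stopping conjugate gradients (CG) early biases both terms of the Gaussian process log marginal likelihood. Potapczynski et al. (2021) found the signs of these biases and gave upper bounds that decay after about $\sqrt\kappa$ iterations, where $\kappa$ is the condition number. We compute the biases themselves. For kernel eigenvalues decaying like $j^{-\alpha}$, under a mild spacing condition, both rescaled errors converge to explicit expressions in Bessel functions. The transition occurs at order $\kappa^{1/(\alpha+2)}$ iterations, and every constant is identified. The result covers the Brownian motion kernel and, after a polynomially small random jitter, periodic Matérn kernels with random inputs in any dimension. We also determine the sign of the total bias, and give a finite-sample bound that yields an unbiased estimator tuned from the trace alone.

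## 1. Introduction

Large Gaussian process (GP) models are often trained with a fixed number $J$ of CG iterations per likelihood evaluation (Gardner et al., 2018). Theorem 1 of Potapczynski et al. (2021) shows that this underestimates the data fit term and overestimates the log determinant. It bounds both biases by $O(C^{-2J})$, with $C=(\sqrt\kappa+1)/(\sqrt\kappa-1)$.

That theorem does not say how large the biases are. It has no quantitative lower bound, and its two errors enter the objective with opposite signs. Its rate is also far from the truth for kernel matrices with decaying spectra. We show that both biases pass from dominant to negligible while $C^{-2J}$ is still $1-o(1)$.

Our main result replaces the two upper bounds by asymptotic equalities. They hold for a given kernel matrix, a Gaussian probe, and data drawn from the model. To our knowledge, no such limit was known for either term.

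This paper makes three contributions:

- the exact limits of both CG biases under polynomial eigenvalue decay, with the sign of their sum and a finite-sample bound for all kernels (§3);
- a randomized truncation that needs no condition number, and a lower bound on the variance of every Russian Roulette truncation (§4);
- a verification of the hypotheses for Brownian and Matérn kernels (§5).

## 2. Background

Let $\mathbf K$ be an $N\times N$ kernel matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_N\ge0$, and let $\widehat{\mathbf K}=\mathbf K+\sigma^2\mathbf I$. The training objective is
$$\mathcal L=\tfrac12\big(\log|\widehat{\mathbf K}|+\mathbf y^\top\widehat{\mathbf K}^{-1}\mathbf y+N\log2\pi\big).$$
We assume exact arithmetic throughout.

### 2.1 Conjugate Gradients

Write $\mathbf x_J(\mathbf y)$ for the $J$th CG approximation to $\widehat{\mathbf K}^{-1}\mathbf y$, started at zero. Running CG on a probe $\mathbf z$ also produces a $J\times J$ Lanczos matrix $\mathbf T$. The usual estimates of the two terms (Ubaru et al., 2017; Gardner et al., 2018) are
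$$u_J=\mathbf y^\top\mathbf x_J(\mathbf y),\qquad v_J=\|\mathbf z\|^2\,\mathbf e_1^\top(\log\mathbf T)\mathbf e_1 .$$
They stay constant once CG terminates. We study the errors
$$U_J=\mathbf y^\top\widehat{\mathbf K}^{-1}\mathbf y-u_J,\qquad V_J=v_J-\mathbf z^\top(\log\widehat{\mathbf K})\mathbf z .$$
Both are nonnegative and nonincreasing in $J$. For $\mathbf z\sim\mathcal N(0,\mathbf I)$, the bias of the log determinant is $\mathbb EV_J$.

### 2.2 Bounds on the Truncation Error

Cortinovis & Kressner (2022) give an explicit condition-number bound on $V_J$, on which Xu et al. (2025) base their analysis of randomized truncation. When only $\kappa$ is known, order $\sqrt\kappa$ products are necessary to solve a linear system (Dereziński et al., 2026).

Better bounds use more of the spectrum. Axelsson & Lindskog (1986) spend one iteration on each large eigenvalue, and Spielman & Woo (2009) deduce a bound in terms of the trace. Beckermann & Kuijlaars (2001) describe superlinear convergence at the level of $J$th roots. Beckermann & Helart (2017) obtain inequalities for a single matrix, with a large universal constant. For unregularized problems with power-law spectra, Velikanov & Yarotsky (2022) find the worst-case order of the CG error, with lower bounds from constructed examples. Exact limits are known for sample covariance matrices (Paquette & Trogdon, 2020), whose spectra do not decay in this way.

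## 3. The Bias of CG Has an Exact Limit

### 3.1 Both Biases Follow Bessel Profiles

Fix $\alpha>1$, and put $\beta=1/\alpha$ and $\nu=1-\beta$. Consider a sequence of problems with a parameter $d\to\infty$, and write
$$\lambda_j/\sigma^2=(d/\xi_j)^\alpha ,$$
with $\xi_j=\infty$ if $\lambda_j=0$ or $j>N$. An exact power law has $\xi_j=j$, so $d$ counts the eigenvalues above the noise level. We use two assumptions.

**(A1) Decay.** There is a constant $C$ with $\xi_j\ge j/C$ for all $j$. Also, $\xi_j/j\to1$ whenever $j\to\infty$ with $j=O(d)$.

**(A2) Spacing.** There are $\theta\in(0,1)$ and $C$ such that, for each fixed $M$ and all large $d$,
$$|\xi_j-j|\le Cj^{1-\theta}\quad\text{and}\quad \xi_{j+1}-\xi_j\ge d^{-C}\qquad(j\le Md).$$

Under (A1), $\log|\mathbf I+\mathbf K/\sigma^2|\sim\pi d/\sin(\pi\beta)$, so $d$ is the scale on which a bias matters. Under both assumptions, $\kappa\asymp d^\alpha$. The gap condition appears because CG sees a repeated eigenvalue only once.

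Define the rescaled iteration count
$$\tau_J=\frac4{\alpha+2}\Big(\frac Ad\Big)^{\alpha/2}J^{1+\alpha/2},\qquad A=\frac{\Gamma(\beta+\frac12)}{\sqrt\pi\,\Gamma(\beta+1)} .$$
With $I_\nu$ and $K_\nu$ the modified Bessel functions, define
$$\Phi_{\rm fit}(\tau)=\frac{2\beta}{\int_0^\tau rI_\nu(r)^2\,dr},\qquad
\Phi_{\det}(\tau)=2\beta\int_1^\infty\frac{K_\nu(\tau\sqrt t)}{I_\nu(\tau\sqrt t)}\,\frac{dt}{t^{1+\beta}} .$$

**Theorem 1.** *Let $\mathbf y\sim\mathcal N(0,\widehat{\mathbf K})$ and $\mathbf z\sim\mathcal N(0,\mathbf I)$, and suppose $\tau_J\to\tau\in(0,\infty)$.*

*(a) Under (A1), $\limsup\mathbb EU_J/d\le\Phi_{\rm fit}(\tau)$ and $\limsup\mathbb EV_J/d\le\Phi_{\det}(\tau)$.*

*(b) Under (A1) and (A2),*
$$U_J/d\to\Phi_{\rm fit}(\tau)\quad\text{and}\quad V_J/d\to\Phi_{\det}(\tau)\qquad\text{in }L^1.$$
*In particular, $\mathbb Ev_J-\log|\widehat{\mathbf K}|\sim d\,\Phi_{\det}(\tau)$.*

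*Proof sketch.* Both errors are expressed through least-squares problems over polynomials of degree $J$. A fraction $\alpha/(\alpha+2)$ of that degree is used to control the large eigenvalues. Near the noise level, the admissible polynomials converge to the even entire functions of $\sqrt x$ with exponential type at most $\tau$. The Hankel transform solves the limiting problem. Appendix B contains the full proof.

As $\tau\to0$, the profiles grow like $\tau^{2\beta-4}$ and $\tau^{2\beta-2}$. As $\tau\to\infty$,
$$\Phi_{\rm fit}(\tau)\sim8\pi\beta\,e^{-2\tau},\qquad\Phi_{\det}(\tau)\sim2\pi\beta\,e^{-2\tau}/\tau .$$
By monotonicity in $J$, both biases are therefore much larger than $d$ when $J\ll\kappa^{1/(\alpha+2)}$, and are $o(d)$ when $J\gg\kappa^{1/(\alpha+2)}$.

For comparison, the optimized Axelsson–Lindskog bound gives $\mathbb EU_J\le(4+o(1))Ne^{-2\tilde\tau}$. Here $\tilde\tau$ is $\tau$ with $A$ replaced by the smaller number $\alpha/(\alpha+2)$. That bound has the right iteration scale, but it loses a constant in the exponent and a factor $N/d\to\infty$ in front.

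### 3.2 CG Overstates the Likelihood

Truncation changes the estimate of $\mathcal L$ by $(V_J-U_J)/2$, and Theorem 1 lets us decide which term wins. We can also sign the bias of the CG estimate of $\partial\mathcal L/\partial\sigma^2$, which is
$$\hat g_J=\tfrac12\big(\mathbf z^\top\mathbf x_J(\mathbf z)-\|\mathbf x_J(\mathbf y)\|^2\big).$$

**Proposition 2.** *(a) $\Phi_{\det}(\tau)<\Phi_{\rm fit}(\tau)$ for all $\alpha>1$ and $\tau>0$.*

*(b) For every $\mathbf K$ and $J$, with $\mathbf y$ and $\mathbf z$ as in Theorem 1, $\ \mathbb E\hat g_J\ge J\,\mathbb EU_J/(\lambda_1+\sigma^2)$.*

The proof is in Appendix C. In the setting of Theorem 1(b), CG thus reports too high a likelihood. Since the exact gradient has mean zero at the true hyperparameters, part (b) says that truncation pushes the noise variance down there. The underfitting that Potapczynski et al. observed for the lengthscale does not describe this gradient.

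### 3.3 A Bound for Every Kernel Matrix

The polynomials used for Theorem 1(a) also give a finite-sample bound. For $m>0$, let
$$\Theta_m=\sup_{b>0}\ 2\Big[m\operatorname{artanh}\eta-\sum_{\lambda_j>b}\operatorname{artanh}\big(\eta\sqrt{1-b/\lambda_j}\big)\Big],\qquad\eta=\frac\sigma{\sqrt{\sigma^2+b}} .$$

**Theorem 3.** *For every $\mathbf K\neq0$, all vectors $\mathbf y,\mathbf z$, and all $J\ge1$,*
$$U_J\le\frac{\mathbf y^\top\widehat{\mathbf K}^{-1}\mathbf y}{\cosh^2\Theta_J},\qquad
V_J\le\frac{\mathbf z^\top\log(\mathbf I+\mathbf K/\sigma^2)\,\mathbf z}{\sinh^2\Theta_{J-1/2}} .$$
*Moreover, $\Theta_m\ge2m\operatorname{arsinh}(\sigma/\sqrt\Lambda)$ for both $\Lambda=\lambda_1$ and $\Lambda=2\operatorname{tr}\mathbf K/m$.*

*Proof sketch.* Take the Chebyshev polynomial of an interval together with the outlying eigenvalues. Its alternation points limit the degree spent on each outlier. Averaging over the length of the interval gives the trace bound. Appendix A contains the full proof.

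The first inequality is of the type studied by Beckermann & Helart (2017). The second bounds the log determinant bias relative to $\log|\mathbf I+\mathbf K/\sigma^2|$, with no factor of $N$ or $\kappa$. Splitting $\widehat{\mathbf K}$ so that $\sigma^2$ is its smallest eigenvalue and taking $\Lambda=\lambda_1$ recovers the rate $C^{-2J}$.

The trace form is nearly attained. The spectrum $\{\Lambda\sin^2(k\pi/2J)\}_{k=0}^J$ has $\Lambda=2\operatorname{tr}\mathbf K/(J+1)$, and some $\mathbf y$ attains the data fit bound with this $\Lambda$ (Greenbaum, 1979).

## 4. Bias-free Estimation without the Condition Number

Russian Roulette CG draws an independent stopping index $\mathcal J\ge1$ and divides the $k$th increment by $Q_k=\mathbb P(\mathcal J\ge k)>0$. The distribution recommended by Potapczynski et al. depends on $\kappa$, which is not available in practice. Luo & Schäfer (2025) choose the probabilities during the run. Theorem 3 lets us fix them beforehand from the diagonal of $\mathbf K$.

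Set
$$\vartheta_k=(2k-1)\operatorname{arsinh}\Big(\sigma\sqrt{\tfrac{2k-1}{4\operatorname{tr}\mathbf K}}\Big),\qquad\varepsilon_k=\sinh^{-2}\vartheta_k .$$
For $\varepsilon\in(0,1)$, let $J_\varepsilon$ be the first $k$ with $\varepsilon_k\le\varepsilon$.

**Theorem 4.** *Fix $\mathbf y$ and $\mathbf z$. With $Q_1=1$ and $Q_{k+1}=\min(1,\varepsilon_k/\varepsilon)$, the Russian Roulette estimates of $\mathbf y^\top\widehat{\mathbf K}^{-1}\mathbf y$ and $\mathbf z^\top\log(\mathbf I+\mathbf K/\sigma^2)\mathbf z$ are unbiased and have relative standard deviation at most $\varepsilon$. Their cost satisfies*
$$\mathbb E\mathcal J\le1+J_\varepsilon+J_\varepsilon/\log(4/\varepsilon).$$
*Conversely, any truncation distribution with $\mathbb E\mathcal J\le J/2$ gives standard deviations at least $U_J$ and $V_J$, respectively.*

*Proof sketch.* The variance is a weighted sum of squared truncation errors, and our choice makes its bound telescope. Appendix C contains the full proof.

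For bounded kernels and fixed $\varepsilon$ and $\sigma$, the cost is $O(N^{1/3})$ iterations. In the setting of Theorem 1(b), the converse shows that an expected cost of $o(\kappa^{1/(\alpha+2)})$ forces a standard deviation much larger than $d$.

## 5. Results for Specific Kernels

**Brownian motion.** Let $\mathbf K_{ij}=\min(i,j)/N$ and fix $\sigma$. The eigenvalues are $\lambda_j=\big(4N\sin^2\frac{(j-1/2)\pi}{2N+1}\big)^{-1}$. Take $\alpha=2$ and $d=(2N+1)/(2\pi\sigma\sqrt N)$. Then
$$\xi_j=\tfrac{2N+1}\pi\sin\tfrac{(j-1/2)\pi}{2N+1}\ge j/\pi,$$
and $\xi_j=j-\frac12+o(1)$ uniformly for $j\le Md$. Both assumptions hold. If $2\sigma J^2/\sqrt N\to\tau$, Theorem 1 gives
$$\mathbb EU_J\sim\frac{\sqrt N}\sigma\cdot\frac2{\sinh2\tau-2\tau},\qquad
\mathbb EV_J\sim\frac{\sqrt N}\sigma\int_1^\infty\frac{2\,dr}{r^2(e^{2\tau r}-1)} .$$

**Matérn kernels with random inputs.** On the $D$-dimensional torus, consider the Matérn kernel of smoothness $(\alpha-1)D/2$:
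$$k(x,x')=\sum_{m\in\mathbb Z^D}(1+|m|^2)^{-\alpha D/2}e^{2\pi im\cdot(x-x')} .$$
Draw $N$ independent uniform inputs and fix $\sigma$. Put $d=c_D(N/\sigma^2)^{\beta}$, where $c_D$ is the volume of the unit ball.

**Corollary 5.** *Almost surely, (A1) holds, and hence so does Theorem 1(a). Fix any $q\ge\alpha$ and add independent $\mathrm{Uniform}[0,N^{-q}]$ jitter to the diagonal of $\mathbf K$. Then almost surely (A1) and (A2) hold, and hence so does Theorem 1(b), conditionally on $\mathbf K$.*

The proof is in Appendix C. The transition occurs at $J\asymp N^{1/(\alpha+2)}$, whereas the condition-number bound needs $J\asymp N^{1/2}$.

## 6. Conclusion

For well-spaced, polynomially decaying spectra, the two biases of truncated CG are asymptotically explicit functions of one rescaled iteration count. This determines how many iterations are needed and which bias dominates.

The limit theorem concerns unpreconditioned CG in exact arithmetic, and we report no experiments. We have not proved the gap condition for random inputs without jitter. The corresponding limits for preconditioned CG and for the lengthscale gradient remain open.

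## Appendix A. Proof of the Finite-Sample Bound

### A.1 Two Lemmas

Let $z_j$ be the coordinates of $\mathbf z$ in an eigenbasis of $\mathbf K$. For $t>0$, define
$$e_{\mathbf z}(t)=\min\Big\{\sum_j\frac{z_j^2\,p(\lambda_j)^2}{\lambda_j+t}:\ \deg p\le J,\ p(-t)=1\Big\},$$
and define $e_{\mathbf y}$ likewise.

**Lemma A.1.** *$U_J=e_{\mathbf y}(\sigma^2)$ and $V_J=\int_{\sigma^2}^\infty e_{\mathbf z}(t)\,dt$.*

*Proof.* By the optimality of CG, $e_{\mathbf z}(t)$ is its squared energy error for the system $(\mathbf K+t\mathbf I)\mathbf x=\mathbf z$. The Krylov space does not depend on $t$, so Galerkin orthogonality gives
$$e_{\mathbf z}(t)=\mathbf z^\top(\mathbf K+t\mathbf I)^{-1}\mathbf z-\|\mathbf z\|^2\mathbf e_1^\top(\mathbf T+(t-\sigma^2)\mathbf I)^{-1}\mathbf e_1 .$$
The same identity for $\mathbf y$ at $t=\sigma^2$ is the first claim. For the second, apply $\log x=\int_0^\infty\big(\frac1{1+s}-\frac1{x+s}\big)ds$ to $\mathbf T$ and $\widehat{\mathbf K}$. ∎

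For $b,t>0$, put $\eta=\sqrt{t/(t+b)}$ and $\rho(a)=\sqrt{(1-b/a)_+}$, and let
$$g_b(t,a)=2\operatorname{artanh}(\eta\rho(a)),\qquad g_b(t,\infty)=2\operatorname{artanh}\eta=2\operatorname{arsinh}\sqrt{t/b}.$$
This is the Green function of $\overline{\mathbb C}\setminus[0,b]$ at $-t$ with pole $a$, as the conformal map $x\mapsto\sqrt{1-b/x}$ shows. It vanishes for $a\le b$ and increases for $a>b$.

Let $S_b=[-\sqrt b,\sqrt b]\cup\{\pm\sqrt{\lambda_j}\}_j$. Take the monic polynomial of degree $n$ with least supremum norm on $S_b$, and rescale it to a polynomial $T$ of norm one. By uniqueness, $T$ has the parity of $n$. The next lemma adapts the alternation argument of Christiansen et al. (2017).

**Lemma A.2.** *For $t>0$, $|T(i\sqrt t)|$ equals $\cosh G(t)$ if $n$ is even and $\sinh G(t)$ if $n$ is odd. Here $G$ is increasing, and for some measure $\omega$ on $[0,\infty)$ of mass $n/2$,*
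$$G(t)=\int\big[g_b(t,\infty)-g_b(t,a)\big]d\omega(a)\ \ge\ \frac n2g_b(t,\infty)-\sum_jg_b(t,\lambda_j).\tag{1}$$

*Proof.* By the alternation theorem, $T$ takes the values $\pm1$ alternately at points $c_0<\dots<c_n$ of $S_b$. For $\phi\in(0,\pi)$, the polynomial $T-\cos\phi$ therefore has exactly one root in each $(c_{i-1},c_i)$. If $a\ge b$, at most $\#\{j:\lambda_j>a\}$ of these roots exceed $\sqrt a$, because each lies to the left of its own $c_i$.

Average the root counting measures over uniform $\phi$. The result is symmetric. Let $\omega$ be half of its image under squaring. Then
$$\omega((a,\infty))\le\#\{j:\lambda_j>a\}\qquad(a\ge b).\tag2$$

We use the identity $\frac1\pi\int_0^\pi\log|2s-2\cos\phi|\,d\phi=\log|s+\sqrt{s^2-1}|$, where the branch makes the right side nonnegative. It gives
$$\log\big|T(u)+\sqrt{T(u)^2-1}\big|=\text{const}+\int\log|u^2-a|\,d\omega(a).\tag3$$
Let $G(t)$ be the value of (3) at $u=i\sqrt t$. It increases with $t$. For odd $n$, $T(i\sqrt t)$ is imaginary. For even $n$, it is real and lies outside $(-1,1)$, since all roots of $T-\cos\phi$ are real. This gives the $\sinh$ and $\cosh$ formulas.

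Let $h$ be the harmonic measure on $[0,b]$ seen from $-t$. The balayage formula (Saff & Totik, 1997, §II.4) states that, for $a\ge0$,
$$\int\log|x-a|\,dh(x)=\log(t+a)+g_b(t,a)-g_b(t,\infty).$$
The expression (3) vanishes for $x=u^2\in[0,b]$. Integrating it against $h$ proves the equality in (1). The inequality follows from (2) and the monotonicity of $g_b(t,\cdot)$. ∎

### A.2 Proof of Theorem 3

For $U_J$, take $n=2J$ and use $p(x)=T(\sqrt x)/T(i\sigma)$ in Lemma A.1. On the spectrum, $|p|\le1/\cosh G(\sigma^2)$. Apply (1) and optimize over $b$.

For $V_J$, take $n=2J-1$ and
$$p(x)=\frac{\sqrt x\,T(\sqrt x)}{i\sqrt t\,T(i\sqrt t)} .$$
This is a real polynomial of degree $J$ with $p(-t)=1$. For $t\ge\sigma^2$, it satisfies $p(\lambda_j)^2\le\lambda_j/(t\sinh^2G(\sigma^2))$. Optimizing over $b$ gives
$$e_{\mathbf z}(t)\le\frac1{\sinh^2\Theta_{J-1/2}}\sum_j\frac{z_j^2\lambda_j}{t(\lambda_j+t)} .\tag4$$
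Now integrate, using $\int_{\sigma^2}^\infty\frac{\lambda\,dt}{t(\lambda+t)}=\log(1+\lambda/\sigma^2)$.

The bound with $\Lambda=\lambda_1$ is the choice $b=\lambda_1$. For the trace bound, put $t=\sigma^2$ and $\eta_\Lambda=\sqrt{t/(t+\Lambda)}$. Draw $b\in(0,\Lambda]$ with distribution function $b\sqrt{t+b}/(\Lambda\sqrt{t+\Lambda})$. We have
$$\partial_bg_b(t,\infty)=-\frac{\sqrt t}{b\sqrt{t+b}},\qquad
\partial_ag_b(t,a)=\frac{\sqrt{t(t+b)}}{(a+t)\sqrt{a(a-b)}}\quad(a>b).$$
Integration by parts gives $\mathbb E_bg_b(t,\infty)=g_\Lambda(t,\infty)+\eta_\Lambda$. The identity
$$\int_0^a\frac{t+3b/2}{\sqrt{a-b}}\,db=2\sqrt a\,(a+t)$$
gives $\mathbb E_b\partial_ag_b(t,a)\le2\eta_\Lambda/\Lambda$, so $\mathbb E_bg_b(t,a)\le2\eta_\Lambda a/\Lambda$. Hence
$$\Theta_m\ge m\,g_\Lambda(t,\infty)+\eta_\Lambda\big(m-2\operatorname{tr}\mathbf K/\Lambda\big).$$
Take $\Lambda=2\operatorname{tr}\mathbf K/m$. ∎

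## Appendix B. Proof of Theorem 1

By scaling, assume $\sigma=1$. Constants $c,C>0$ do not depend on $d$ and may change from line to line. Put $b(s)=(d/(As))^\alpha$. Then
$$\tau_J=\int_0^J\frac{2\,ds}{\sqrt{b(s)}}=\frac{4J}{(\alpha+2)\sqrt{b(J)}},\qquad d\asymp J^{1+2\beta},\qquad b(J)\asymp J^2.\tag5$$

Let $Z_j$ be the eigenbasis coordinates of $\widehat{\mathbf K}^{-1/2}\mathbf y$ or of $\mathbf z$. In either case they are independent standard Gaussians. Define
$$\mu=\frac1d\sum_jZ_j^2\delta_{\lambda_j},\qquad d\mu_\infty=\beta x^{-1-\beta}dx,\qquad w_t(x)=\frac1{x+t},$$
$$\mathcal E(t,w)=\min\Big\{\int p^2w\,d\mu:\ \deg p\le J,\ p(-t)=1\Big\}.$$
By Lemma A.1,
$$U_J/d=\mathcal E(1,1),\qquad V_J/d=\int_1^\infty\mathcal E(t,w_t)\,dt.\tag6$$
Below, $(t,w)$ is either $(1,1)$ or $(t,w_t)$ with $t\ge1$.

### B.1 The Limiting Problem

Let $\mathcal F$ be the set of real entire functions $f$ for which $u\mapsto f(u^2)$ has exponential type at most $\tau$. Define
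$$\mathcal E_\infty(t,w)=\inf\Big\{\int f^2w\,d\mu_\infty:\ f\in\mathcal F,\ f(-t)=1\Big\}.$$

**Lemma B.1.** *The infima are attained, and*
$$\mathcal E_\infty(1,1)=\Phi_{\rm fit}(\tau),\qquad\mathcal E_\infty(t,w_t)=\frac{2\beta}{t^{1+\beta}}\frac{K_\nu(\tau\sqrt t)}{I_\nu(\tau\sqrt t)} .$$

*Proof.* A finite integral forces $f(0)=0$. Writing $f=xq$, we must minimize $\beta\int_0^\infty q^2wx^\nu dx$ subject to $q(-t)=-1/t$.

Let $\psi_r(x)=x^{-\nu/2}\mathsf J_\nu(r\sqrt x)$, where $\mathsf J_\nu$ is the Bessel function of the first kind. Then $\psi_r(-t)=t^{-\nu/2}I_\nu(r\sqrt t)$. The Paley–Wiener theorem for the Hankel transform (Griffith, 1955) states that $\mathcal F\cap L^2(x^\nu dx)$ consists exactly of the functions
$$q=\int_0^\tau\varphi(r)\psi_r\,r\,dr,\qquad\varphi\in L^2(r\,dr)\text{ real}.$$
For such $q$, we have $\int q^2x^\nu dx=2\int\varphi^2r\,dr$. The $L^2$ transform $\frac12\int q\psi_rx^\nu dx$ equals $\varphi(r)$ on $(0,\tau)$ and vanishes for almost every $r>\tau$.

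For $w=1$, the constraint is $\int_0^\tau\varphi(r)I_\nu(r)\,r\,dr=-1$. The Cauchy–Schwarz inequality, with its equality case, gives $\Phi_{\rm fit}(\tau)$.

For $w=w_t$, let $q_0=-\psi_\tau/(t\psi_\tau(-t))$. Its objective value is the stated one, because
$$\int_0^\infty\frac{\mathsf J_\nu(\tau\sqrt x)^2}{x+t}\,dx=2I_\nu(\tau\sqrt t)K_\nu(\tau\sqrt t)$$
(Gradshteyn & Ryzhik, 2007, 6.541.1).

Any competitor with finite objective has the form $q_0+(x+t)q_1$, where $q_1\in\mathcal F$ and $\int q_1^2(x+t)x^\nu dx<\infty$. The cross term in the objective is a multiple of $\int q_1\psi_\tau x^\nu dx$. By $|\mathsf J_\nu(s)|\le Cs^{-1/2}$, Cauchy–Schwarz and dominated convergence, $\int q_1\psi_rx^\nu dx$ is continuous in $r>0$. It vanishes for almost every $r>\tau$, hence at $r=\tau$. So $q_0$ is optimal. ∎

### B.2 The Upper Bound

**Step 1: approximating cosines.** We claim that for each $r\in(0,\tau)$ there are polynomials $P_r$ of degree $J$ such that $|P_r|\le1$ on the spectrum, $P_r(0)=1$, and $P_r(x)\to\cos(r\sqrt x)$ locally uniformly in $\mathbb C$.

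Apply Lemma A.2 with $n=2J$. Since $\operatorname{artanh}(\eta\rho)\le\rho\operatorname{artanh}\eta$,
$$G(1)\ge2\operatorname{arsinh}(b^{-1/2})\Big(J-\sum_j\rho(\lambda_j)\Big).$$
At $b=b(J)$, we have $b/\lambda_j=(\xi_j/(AJ))^\alpha$. So (A1) and dominated convergence give
$$\frac1J\sum_j\rho(\lambda_j)\to A\int_0^1\sqrt{1-s^\alpha}\,ds=\frac\alpha{\alpha+2}.$$
By (5), $\liminf G(1)\ge\tau$ for this $b$. The same calculation gives
$$\liminf\Theta_{J-1/2}\ge\tau.\tag7$$

For a fixed matrix, $T$ depends continuously on $b$, because $S_b$ does and the minimal polynomial is unique. For $b\ge\lambda_1$, we have $G(1)=2J\operatorname{arsinh}(b^{-1/2})$, which tends to $0$ as $b\to\infty$. For large $d$, we can therefore choose $b\ge b(J)$ with $G(1)=r$.

Let $P_r(x)=\pm T(\sqrt x)$, with the sign chosen so that $P_r(-t)=\cosh G(t)$. The equality in (1) reads
$$G(t)=\sqrt t\,a(t),\qquad a(t)=\frac2{\sqrt{t+b}}\int\!\!\int_{\rho(x)}^1\frac{ds}{1-s^2t/(t+b)}\,d\omega(x).$$
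The function $a$ is analytic for $|t|<b/4$, where $a(t)=a(0)(1+O(|t|/b))$. Since $a(1)=r$ and $b\to\infty$, analytic continuation of $P_r(-t)=\cosh(\sqrt t\,a(t))$ proves the claim.

**Step 2: finite cosine sums.** Let $f(x)=\sum_kc_k(1-\cos(r_k\sqrt x))$ be a finite sum with $r_k\in(0,\tau)$ and $f(-t)\ne0$. Put $p=\sum_kc_k(1-P_{r_k})$. Then $p\to f$ locally uniformly, and $|p(\lambda_j)|\le C\min(1,\lambda_j)$.

Set $\lambda_j=0$ for $j>N$. By (A1), $\lambda_{\lceil sd\rceil}\to s^{-\alpha}$ and $\lambda_{\lceil sd\rceil}\le Cs^{-\alpha}$. Dominated convergence gives
$$\mathbb E\int p^2w\,d\mu=\int_0^\infty(p^2w)(\lambda_{\lceil sd\rceil})\,ds\to\int f^2w\,d\mu_\infty .$$
Hence
$$\limsup\mathbb E\,\mathcal E(t,w)\le f(-t)^{-2}\int f^2w\,d\mu_\infty.\tag8$$

**Step 3: density.** Let $f$ be the minimizer in Lemma B.1, and let $F(u)=f(u^2)$. Its objective is $\int_0^\infty F^2\tilde w\,du$, where $\tilde w(u)=2\beta u^{-1-2\beta}w(u^2)$ is decreasing and at least $c(1+u)^{-5}$. For small $\epsilon>0$, put
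$$F_\epsilon(u)=F((1-2\epsilon)u)\Big(\frac{\sin(\epsilon\tau u/6)}{\epsilon\tau u/6}\Big)^6 .$$
This function is even, vanishes at $0$, has type at most $(1-\epsilon)\tau$, and lies in $L^1(\mathbb R)\cap L^2(\mathbb R)$. By the classical Paley–Wiener theorem,
$$F_\epsilon(u)=\int_0^{(1-\epsilon)\tau}\varphi(r)(1-\cos ru)\,dr$$
with $\varphi$ continuous. The Riemann sums converge pointwise in $\mathbb C$ and are bounded by $C\min(1,u^2)$ on $\mathbb R$. So (8) extends to $F_\epsilon(\sqrt x)$.

Since $\tilde w$ decreases, $\int F_\epsilon^2\tilde w\le(1-2\epsilon)^{-1}\int F^2\tilde w$. Also $F_\epsilon(i\sqrt t)\to1$ as $\epsilon\to0$. Thus $\limsup\mathbb E\,\mathcal E(t,w)\le\mathcal E_\infty(t,w)$.

Finally, (4), (7) and (A1) give $\mathbb E\,\mathcal E(t,w_t)\le Ct^{-1-\beta}$ for all $t\ge1$. The reverse Fatou lemma applied to (6) proves part (a). ∎

### B.3 The Lower Bound

We now assume (A2) as well. The task is to show that polynomials with bounded objective have limits of type at most $\tau$. Passing to entire functions in this way is familiar from universality for orthogonal polynomials (Lubinsky, 2008). Here the type is determined by the discrete top of the spectrum.

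**Step 1: choosing interpolation nodes.** Let $X$ have the arcsine law on $[0,1]$, so that $\mathbb EX^\beta=A$. Let $\omega_b$ be the law of $bX$. With $n=J+1$, define
$$\Omega=\int_0^n\omega_{b(s)}\,ds,\qquad H(x)=\int\log|1-x/a|\,d\Omega(a).$$
Such mixtures come from Buyarov & Rakhmanov (1999) and Beckermann & Kuijlaars (2001). We verify directly the properties that we need.

For an interval $I$, $\omega_b(I)\le\sqrt{|I|/b}$. By (5),
$$\Omega(I)\le\tfrac12\tau_n\sqrt{|I|}.\tag9$$
Also, $\int\log|1-x/a|\,d\omega_b(a)=2|\operatorname{Im}\arcsin\sqrt{x/b}|$, and $|\operatorname{Im}\arcsin s|\le|\operatorname{Im}s|/\sqrt{1-|s|^2}$ for $|s|<1$. So $H\ge0$ everywhere, and
$$H(x)\le\frac{\tau_n\,|\operatorname{Im}\sqrt x|}{\sqrt{1-|x|/b(n)}}\qquad(|x|<b(n)).\tag{10}$$

The function
$$W(s)=\Omega\big(((d/s)^\alpha,\infty)\big)=\mathbb E\min(n,\,sX^\beta/A)$$
is concave and increases from $0$ to $n$, with $W'(s)\le\min(1,n/s)$. For $i=1,\dots,n$, let $j_i$ be the least positive integer with $W(j_i)\ge i-\frac12$. Then $W(j_i)<i+\frac12$, so the $j_i$ are distinct. By (9), $j_n\le Md$ for a constant $M$. Enlarge $M$ so that every eigenvalue $\lambda_j\ge1$ has $j\le Md$.

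By (A1) and (A2), the eigenvalues with $j\le Md$ lie in $[\delta,1/\delta]$ and are $\delta$-separated, for some $\delta=J^{-C}$. For these $j$,
$$|W(\xi_j)-W(j)|\le C\min(1,n/j)\,j^{1-\theta}\le CJ^{1-\theta}.$$
The nodes $x_i=\lambda_{j_i}$ thus satisfy $\Omega((x_i,\infty))=i+O(J^{1-\theta})$. By monotonicity,
$$\sup_a\big|\#\{i:x_i>a\}-\Omega((a,\infty))\big|\le CJ^{1-\theta}.\tag{11}$$

**Step 2: a rough growth bound.** For complex $x$ with $|x|\le J^C$, let
$$\phi_x(a)=\log\max(|x-a|,\delta)-\log\max(a,\delta).$$
Its supremum norm and total variation on $[0,\infty)$ are $O(\log J)$. Indeed, each term has at most two monotone pieces on $[0,2|x|+1]$, and beyond that point $\phi_x'(a)=O(|x|/a^2)$.

By (9), $\int\phi_x\,d\Omega=H(x)+O(1)$. Integrating by parts with (11) gives, for every $k$,
$$\sum_{i\ne k}\phi_x(x_i)=H(x)+O(J^{1-\theta}\log J).$$
The left side is an upper bound for $\log|\Pi_k(x)|$, where $\Pi_k(x)=\prod_{i\ne k}(1-x/x_i)$. By separation, equality holds at $x=x_k$. The Lagrange basis polynomials are $\Pi_k(x)/\Pi_k(x_k)$, and $H(x_k)\ge0$. So every polynomial $p$ of degree at most $J$ satisfies
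$$|p(x)|\le\exp\big(H(x)+CJ^{1-\theta}\log J\big)\max_i|p(x_i)|.\tag{12}$$

**Step 3: the random weights.** With probability tending to one,
$$\min_{j\le Md}Z_j^2\ge d^{-3},\qquad\sup_{x\ge1}\big|\mu((x,\infty))-x^{-\beta}\big|\le d^{-\theta/3}.\tag{13}$$
The first statement is a union bound. For the second, (A2) gives $\#\{j:\lambda_j>x\}=d\,x^{-\beta}+O(d^{1-\theta})$ uniformly for $x\ge1$. Kolmogorov's inequality gives $\max_{k\le Md}|\sum_{j\le k}(Z_j^2-1)|=O_{\mathbb P}(\sqrt d)$. Similarly, $\mu((x,\infty))\to x^{-\beta}$ in probability for every $x>0$.

Place all the problems on one probability space. Every subsequence has a further subsequence along which, almost surely, (13) holds eventually and $\mu\to\mu_\infty$ vaguely on $(0,\infty)$. Fix such an outcome. We will show that
$$\liminf\mathcal E(t,w)\ge\mathcal E_\infty(t,w)\quad\text{for every }(t,w).\tag{14}$$

We may assume the limit inferior is finite and pass to a subsequence that attains it. The minimizers $p$ then satisfy $\int p^2w\,d\mu\le C$. By (13),
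$$|p(\lambda_j)|\le J^C\qquad(j\le Md).\tag{15}$$

**Step 4: removing the loss in (12).** Put $\gamma=1-\theta/3$, $R=J^\gamma$ and $F(\zeta)=p(1+\zeta^2)$. Note that $|\operatorname{Im}\sqrt{1+\zeta^2}|\le|\operatorname{Im}\zeta|$ and $R^2=o(b(n))$. By (10), (12) and (15), there is a sequence $\tau'\to\tau$ such that
$$\log|F(\zeta)|\le\tau'|\operatorname{Im}\zeta|+CJ^{1-\theta}\log J\qquad(|\zeta|\le R).$$
On the closed upper half of this disc, consider
$$\Psi(\zeta)=F(\zeta)\exp\big(i\tau'\zeta-(1-i\zeta)^\gamma\big),\qquad m=\max|\Psi| .$$
We claim that $m$ is bounded.

We have $\operatorname{Re}(1-i\zeta)^\gamma\ge c|\zeta|^\gamma$ and $\gamma^2>1-\theta$. So $|\Psi|<1$ on $|\zeta|\ge R/2$ for large $J$. Suppose $m>1$. By the maximum principle and symmetry, $m$ is attained at a real point $\zeta_0\in[0,R/2]$. Then
$$|F(\zeta_0)|\ge m\,e^{c\zeta_0^\gamma},\qquad|F(\zeta)|\le e^{(\tau'+1)\ell}|F(\zeta_0)|\quad\text{if }|\zeta-\zeta_0|\le\ell\le R/2.\tag{16}$$
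The second bound holds because $(1-i\zeta)^\gamma$ is 1-Lipschitz in the upper half-plane and $F(\bar\zeta)=\overline{F(\zeta)}$.

We first show that $\zeta_0\le(\log J)^C$. Assume $\zeta_0\ge\log J$, and set
$$\ell=\zeta_0^{1-\theta/2},\qquad s_0=d(1+\zeta_0^2)^{-\beta}.$$
By (5), $s_0/\zeta_0\ge c(J/R)^{1+2\beta}\to\infty$. The map $\zeta\mapsto d(1+\zeta^2)^{-\beta}$ sends $[\zeta_0,\zeta_0+\ell/4]$ to an interval ending at $s_0$, of length comparable to $s_0\zeta_0^{-\theta/2}$. By (A2), the number of $\xi_j$ in that interval equals its length up to $O(s_0^{1-\theta})$, which is of smaller order. That number is therefore at least $c(s_0/\zeta_0)\ell$.

We can thus choose $k=\lceil(\tau'+2)\ell\rceil$ points $\zeta_1,\dots,\zeta_k\in[\zeta_0,\zeta_0+\ell/4]$ for which each $1+\zeta_i^2$ is an eigenvalue. They are $J^{-C}$-separated. By (15), the polynomial $L$ interpolating $F$ at these points has $|L(\zeta_0)|\le J^{Ck}$. Hermite's remainder formula and (16) give
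$$|F(\zeta_0)-L(\zeta_0)|\le\max_{|\zeta-\zeta_0|=\ell}|F(\zeta)|\prod_{i=1}^k\frac{|\zeta_0-\zeta_i|}{|\zeta-\zeta_i|}\le3^{-k}e^{(\tau'+1)\ell}|F(\zeta_0)|\le\tfrac12|F(\zeta_0)| .$$
Hence $c\zeta_0^\gamma\le\log|F(\zeta_0)|\le C\ell\log J$. This says $\zeta_0^{\theta/6}\le C\log J$, as required.

Now apply (16) with $\ell=1$. By Cauchy's estimate, $|F|\ge|F(\zeta_0)|/2$ on $[\zeta_0,\zeta_0+c]$. The corresponding interval in $x=1+\zeta^2$ has $\mu_\infty$-mass at least $c(1+\zeta_0^2)^{-2}$. Since $\zeta_0\le(\log J)^C$, (13) gives the same lower bound, up to a constant, for its $\mu$-mass. Therefore
$$C\ge\int p^2w\,d\mu\ge c\,m^2e^{2c\zeta_0^\gamma}(1+\zeta_0^2)^{-3}\ge c\,m^2 .$$
So $m$ is bounded.

**Step 5: compactness.** We have proved that
$$|F(\zeta)|\le C\exp\big(\tau'|\zeta|+(1+|\zeta|)^\gamma\big)\qquad(|\zeta|\le R).$$
By Montel's theorem, a subsequence of the polynomials $p$ converges locally uniformly to an entire function $f$. Since $\gamma<1$, we have $f\in\mathcal F$, and clearly $f(-t)=1$. Vague convergence gives $\int f^2w\,d\mu_\infty\le\liminf\int p^2w\,d\mu$. This proves (14).

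Let $Y$ be $U_J/d$ or $V_J/d$, and let $\Phi$ be its claimed limit. By (6), (14) and Fatou's lemma, $\liminf Y\ge\Phi$ almost surely along the subsequence of Step 3. Bounded convergence gives $\mathbb E(\Phi-Y)_+\to0$ along it. The original subsequence was arbitrary, so this holds along the whole sequence. With part (a),
$$\mathbb E|Y-\Phi|=\mathbb EY-\Phi+2\,\mathbb E(\Phi-Y)_+\to0.\qquad∎$$

## Appendix C. Remaining Proofs

### C.1 Proof of Proposition 2

(a) The function $s^\nu K_\nu(s)$ decreases and $s^{-\nu}I_\nu(s)$ increases. By Lemma B.1, $t^2\mathcal E_\infty(t,w_t)$ therefore decreases in $t$. Integrating gives $\Phi_{\det}(\tau)\le\mathcal E_\infty(1,w_1)$. Since $w_1<1$ on $(0,\infty)$, testing with the minimizer for $w=1$ gives $\mathcal E_\infty(1,w_1)<\Phi_{\rm fit}(\tau)$.

(b) The expectation depends only on the marginal laws, so we may take $\mathbf y=\widehat{\mathbf K}^{1/2}\mathbf z$. Let $\hat g$ be the untruncated estimate, which has mean zero. If $U_J=0$, both solves are exact and $\hat g_J=\hat g$.

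Otherwise, let $p$ attain $e_{\mathbf y}(\sigma^2)$. It is orthogonal to all polynomials of degree below $J$ with respect to $\mu_{\mathbf y}=\sum_jy_j^2\delta_{\lambda_j}$. Its $J$ roots lie in $[0,\lambda_1]$, so
$$s:=-p'(-\sigma^2)\ge J/(\lambda_1+\sigma^2).$$
Write $1=p+s(x+\sigma^2)+(x+\sigma^2)^2q$ with $\deg q<J$. Orthogonality gives $\int p\,(x+\sigma^2)^{-1}d\mu_{\mathbf y}=U_J$, and then
$$\|\widehat{\mathbf K}^{-1}\mathbf y\|^2-\|\mathbf x_J(\mathbf y)\|^2=\int\frac{2p-p^2}{(x+\sigma^2)^2}\,d\mu_{\mathbf y}=\int\frac{p^2\,d\mu_{\mathbf y}}{(x+\sigma^2)^2}+2sU_J .$$
The last integral is at least $e_{\mathbf z}(\sigma^2)=\mathbf z^\top\widehat{\mathbf K}^{-1}\mathbf z-\mathbf z^\top\mathbf x_J(\mathbf z)$, because $y_j^2=(\lambda_j+\sigma^2)z_j^2$. Hence $\hat g_J-\hat g\ge sU_J$. Take expectations. ∎

### C.2 Proof of Theorem 4

Let $\Delta_k$ be the increments of $u_k$ or of $v_k-\|\mathbf z\|^2\log\sigma^2$, starting from zero. Let $\psi$ be their finite sum, and let $r_k$ be $U_k$ or $V_k$. The estimator $\sum_k\Delta_k\mathbf 1_{\mathcal J\ge k}/Q_k$ is unbiased.

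The $i$th and $k$th weights have covariance $1/Q_{\min(i,k)}-1$. As in Rhee & Glynn (2015), summing gives
$$\operatorname{Var}=\sum_{k\ge1}r_k^2\big(1/Q_{k+1}-1/Q_k\big).\tag{17}$$
Theorem 3 gives $r_k\le\psi\varepsilon_k$. Put $a_0=\varepsilon$ and $a_k=\min(\varepsilon,\varepsilon_k)$. The $k$th term of (17) vanishes unless $a_k=\varepsilon_k$. In that case it is at most
$$\psi^2\varepsilon\,a_k^2\big(1/a_k-1/a_{k-1}\big)\le\psi^2\varepsilon\,(a_{k-1}-a_k).$$
These terms sum to at most $\psi^2\varepsilon^2$.

The ratio $\vartheta_k/k$ increases, and $\sinh(x+h)\ge e^h\sinh x$ for $x,h\ge0$. So $\varepsilon_{J_\varepsilon+h}\le\varepsilon\exp(-2h\vartheta_{J_\varepsilon}/J_\varepsilon)$, and
$$\mathbb E\mathcal J=\sum_kQ_k\le1+J_\varepsilon+J_\varepsilon/(2\vartheta_{J_\varepsilon}).$$
The cost bound follows from $2\vartheta_{J_\varepsilon}\ge\log(4/\varepsilon)$.

For the converse, $r_k$ is nonincreasing, so (17) is at least $r_J^2(1/Q_{J+1}-1)$. Markov's inequality gives $Q_{J+1}\le\frac12$. ∎

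### C.3 Proof of Corollary 5

Let $\bar\lambda_j$ be the Fourier coefficients of the kernel in decreasing order. Counting lattice points in a ball gives $c_D\bar\lambda_j^{-\beta}=j+O(j^{1-1/D})$.

Removing the $j$ leading Fourier modes from $\mathbf K$ leaves a positive semidefinite matrix of trace $N\sum_{i>j}\bar\lambda_i\le CNj^{1-\alpha}$. By Weyl's inequality, $\lambda_{2j}\le CNj^{-\alpha}$. Together with $\lambda_1\le CN$, this gives $\xi_j\ge j/C$ for every design.

Let $\phi(x)$ be a feature map of the kernel, and let $\Sigma$ and $\widehat\Sigma$ be its population and sample second-moment operators. Their nonzero eigenvalues are $\bar\lambda_j$ and $\lambda_j/N$. By stationarity, the squared norm of $(\Sigma+\bar\lambda_j)^{-1/2}\phi(x)$ is the constant
$$\sum_i\frac{\bar\lambda_i}{\bar\lambda_i+\bar\lambda_j}\asymp j .$$

We use the operator Bernstein inequality (Minsker, 2017). Consider a sum of independent, centered, self-adjoint operators, each of norm at most $L$, with total variance at most $S$. For $s\ge\sqrt{\|S\|}+L/3$, its norm exceeds $s$ with probability at most
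$$14\,\frac{\operatorname{tr}S}{\|S\|}\exp\Big(-\frac{s^2/2}{\|S\|+Ls/3}\Big).$$
For the centered outer products of the vectors above, we can take $L\asymp j$, $\|S\|\asymp Nj$ and $\operatorname{tr}S\asymp Nj^2$. With probability at least $1-N^{-2}$, simultaneously for $j\le Md$,
$$\big\|(\Sigma+\bar\lambda_j)^{-1/2}(\widehat\Sigma-\Sigma)(\Sigma+\bar\lambda_j)^{-1/2}\big\|\le\epsilon_j:=C\sqrt{j\log N/N}.$$
The min–max principle then gives $|\lambda_j/N-\bar\lambda_j|\le2\epsilon_j\bar\lambda_j$.

Fix $0<\theta<\min(1/D,(\alpha-1)/2)$. Since $d\asymp N^\beta$, we have $\epsilon_j\le j^{-\theta}$ and $\epsilon_j=o(1)$ uniformly for $j\le Md$ and large $N$. By Borel–Cantelli, (A1) and the first half of (A2) hold almost surely. The jitter moves each eigenvalue by at most $N^{-\alpha}$, which preserves both statements.

For the gaps, we use Minami's estimate in the form of Combes et al. (2009). Add independent diagonal entries with densities at most $B$ to any fixed symmetric $N\times N$ matrix. Then an interval $I$ contains two eigenvalues with probability at most $C(BN|I|)^2$.

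Here $B=N^q$ and the spectrum lies in $[0,CN]$. Cover it by $O(N/\delta)$ overlapping intervals of length $2\delta$. A gap below $\delta$ then has probability $O(N^{2q+3}\delta)$, which is summable for $\delta=N^{-2q-5}$. Since $\xi=d(\sigma^2/\lambda)^\beta$ has derivative at least $N^{-C}$ in absolute value on $(0,CN]$, the second half of (A2) follows. ∎
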